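# A Short Proof of the Decoding Guarantee for Channel Aware Sparse Transmission

Claude

*Autonomous unpublished manuscript*

**Abstract**—Channel aware sparse transmission (CAST) lets a mobile device read an uplink grant from the first few samples of an OFDM symbol. Its reliability guarantee, due to Kim, Ji, and Shim, is a product-form lower bound on the probability of identifying the support. In this paper, we give a short proof of this bound. The main step is to expand the received vector, noise included, in the orthonormal basis that contains the transmitted columns. Both decoding iterations are then controlled by monotone events in the same independent variables, and the product form follows from Harris' inequality. The argument also gains 3 dB in the factor for the first iteration. The original statement leaves two random parameters unquantified. We specify them, and show by an example that some qualification is necessary.

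**Index Terms**—Ultra-reliable and low latency communications (URLLC), compressed sensing, support identification, correlation inequality

## I. Introduction

Latency-critical services in time division duplexing (TDD) networks need control messages that can be decoded almost as soon as they arrive. For this purpose, Kim, Ji, and Shim proposed CAST [1], in which a grant occupies $k$ out of $N$ subcarriers and is decoded from only $m$ time-domain samples. The decoder finds one subcarrier in its first iteration and the other $k-1$ in its second. The main analytical result, [1, Theorem 1], bounds the probability that both iterations succeed.

Related decoders have been studied in several works. In [2], greedy selection is analyzed by comparing the largest coefficient with a sum of column correlations. In [3], such a comparison is combined with a Gaussian correlation inequality to handle random noise. An iteration-by-iteration analysis of sparse vector coding is given in [4]. Independence of orthogonal correlator outputs is used in [5] for frequency estimation and in [6] for orthogonal sparse superposition codes.

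For the CAST bound itself, the only argument we know is that of [1]. It treats the first iteration through a chain of more than twenty probability relations, ending in a condition on the norm of the whole noise vector. This condition is hard to combine with the second iteration, which sees the same noise. Indeed, [1, Appendix B] drops the conditioning on the first iteration and multiplies the probabilities of dependent events.

Our approach is to count the noise on the active subcarriers as part of the signal. The sufficient conditions for both iterations then say the same thing: active coordinates should be large and idle coordinates small. Events of this kind are positively correlated. This paper contributes the following:

- We derive a sufficient condition for both iterations from a single Cauchy–Schwarz estimate.
- We obtain the bound of [1], with a better constant, without conditioning one iteration on the other. No lemma of [1] is used.
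- We state precisely how the parameters of the bound are quantified, and show that the unqualified formula is false.

Section II describes the model, Section III gives the analysis, Section IV gives two examples, and Section V concludes.

Throughout, $(\cdot)^*$ is the conjugate transpose, $t_+=\max(t,0)$, and $\mathbf z_\Psi$ is the restriction of $\mathbf z$ to the index set $\Psi$. Subcarrier indices lie in $\mathbb Z_N$, with cyclic distance $d$. The gamma function and the lower incomplete gamma function are $\Gamma(\cdot)$ and $\gamma(\cdot,\cdot)$. The CDF of the non-central $F$-distribution is $F(\cdot|n_1,n_2,\zeta)$.

## II. System Model of CAST

### A. Encoding and Decoding

We work in the setting of the analysis in [1]. Let $L=N/m$ be an integer, let $1\le k\le m$, and let $\mathbf a_\omega=m^{-1/2}(e^{j2\pi\omega l/N})_{l=0}^{m-1}$. For $\omega\neq p$,

$$|\mathbf a_\omega^*\mathbf a_p|=\frac{|\sin(\pi(\omega-p)/L)|}{m\,|\sin(\pi(\omega-p)/N)|}.\tag{1}$$

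The channel gains $h_\omega$ are i.i.d. $\mathcal{CN}(0,2)$, so $\|\mathbf h\|_\infty$ has density $Nre^{-r^2/2}(1-e^{-r^2/2})^{N-1}$.

Let $\ell$ be the strongest subcarrier, and call $\mathcal G=\ell+L\mathbb Z_N$ the *grid*. By (1), the $m$ columns indexed by $\mathcal G$ form an orthonormal basis of $\mathbb C^m$. The support $\Omega$ consists of the $k$ strongest subcarriers in $\mathcal G$, so $\ell\in\Omega$. We write $\Psi=\mathcal G\setminus\Omega$. The device observes

$$\tilde{\mathbf y}=\sum_{p\in\Omega}x_p\mathbf a_p+\tilde{\mathbf v},\qquad x_p=\beta h_ps_p,\qquad \beta=\sqrt{2m\alpha/k},\tag{2}$$

where the $s_p$ are fixed unit-modulus symbols, $\alpha$ is the SNR, and $\tilde{\mathbf v}\sim\mathcal{CN}(\mathbf 0,\mathbf I_m)$ is independent of $\mathbf h$.

The first iteration picks an index maximizing $|\mathbf a_\omega^*\tilde{\mathbf y}|$ over $\mathbb Z_N$. The tolerance is $\tau=L/2$, so we call $\omega$ *wrong* if $d(\omega,\Omega)\ge L/2$. As in [1, Appendix B], a chosen index that is not wrong is replaced by the nearest element of $\Omega$. The second iteration adds the $k-1$ other grid indices with the largest correlations. Let $S$ be the event that the first index is not wrong and the output is $\Omega$, and put $\mathrm P_{succ}=\mathrm P(S)$.

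### B. Parameters of the Bound

The first parameter measures leakage. To a wrong index $\omega$, [1, Appendix A] assigns the number

$$\rho(\omega)=\sum_{p\in\Omega}\frac1{m\left|\sin\frac{\pi(2i_p+1)}{2m}\right|},\qquad i_p=\left\lfloor \frac{d(\omega,p)}L\right\rfloor,\tag{3}$$

and then treats it as a constant that does not depend on the noise. Such a constant has to cover whichever wrong index is chosen. We therefore set

$$\rho=\max_{\omega\text{ wrong}}\rho(\omega),$$

with $\rho=0$ if no index is wrong. It depends only on $\Omega$. We also write $(1-\rho)_+^2$ where [1] prints $(1-\rho)^2$, since the event in [1, Proposition 1] from which this term arises is empty for $\rho>1$. Section IV shows that neither convention can be dropped.

The second parameter is the noncentrality of the weakest active subcarrier,¹

$$\zeta=2\beta^2\min_{p\in\Omega}|h_p|^2.$$

For independent $w,w'\sim\mathcal{CN}(0,1)$, the definition of $F$ and a Gaussian integral give the classical error probability of noncoherent binary signaling:

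$$F(1|2,2,2|x|^2)=\mathrm P(|x+w|\le|w'|)=\mathrm E\,e^{-|x+w|^2}=\tfrac12e^{-|x|^2/2}.\tag{4}$$

Hence the two functions

$$Q(\zeta)=[1-F(1|2,2,\zeta)]^{(k-1)(m-k)},\qquad G_\rho(r)=\frac{\gamma\!\left(m,\frac{\alpha m}{2k}(1-\rho)_+^2r^2\right)}{\Gamma(m)}$$

are nondecreasing on $[0,\infty)$.

¹ In [1, Appendix B], the noncentrality of a subcarrier with gain $h$ is written as $\beta|h|^2$, whereas under (2) it is $2\beta^2|h|^2$. Since $Q$ is nondecreasing, our bounds also hold with the former expression whenever $\beta\ge1/2$, that is, $\alpha\ge k/(8m)$.

## III. CAST Performance Analysis

For $g\in\mathcal G$, let $z_g=\mathbf a_g^*\tilde{\mathbf y}$ and $w_g=\mathbf a_g^*\tilde{\mathbf v}$. Given $\mathbf h$, the $w_g$ are i.i.d. $\mathcal{CN}(0,1)$. We have $z_p=x_p+w_p$ on $\Omega$ and $z_q=w_q$ on $\Psi$. Define

$$E_0=\{\|\mathbf z_\Psi\|_2<(1-\rho)|z_\ell|\},\qquad E_{pq}=\{|z_q|<|z_p|\}\quad(p\in\Omega\setminus\{\ell\},\ q\in\Psi).$$

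Our first result says that these events settle both iterations.

**Proposition 1.** *For every channel realization,*

$$E_0\cap\bigcap_{p,q}E_{pq}\subseteq S.\tag{5}$$

*Proof:* The proof is given in Appendix A. ∎

Each of these events is preserved when an active magnitude grows or an idle magnitude shrinks. We can therefore use Harris' inequality [7], [8]: if $\varphi_1,\dots,\varphi_n$ are bounded, nonnegative, coordinatewise nondecreasing functions of finitely many independent real random variables, then²

$$\mathrm E\prod_i\varphi_i\ \ge\ \prod_i\mathrm E\,\varphi_i.\tag{6}$$

This gives the bound for a fixed channel.

**Proposition 2.** *For every channel realization,*

$$\mathrm P(S\mid\mathbf h)\ge Q(\zeta)\,G_\rho(\|\mathbf h\|_\infty).\tag{7}$$

*The same holds with $\frac{\alpha m}{2k}$ replaced by $\frac{\alpha m}{k}$ in $G_\rho$.*

*Proof:* The proof is given in Appendix B. ∎

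Averaging over the fading yields the theorem of Kim, Ji, and Shim. Since $\zeta$ is random, it must either be averaged, as in the numerical evaluation in [1], or be replaced by a guaranteed level. We cover both forms.

**Theorem 1.** *Let*

$$B(\zeta,\rho)=[1-F(1|2,2,\zeta)]^{(k-1)(m-k)}\int_0^\infty\frac{\gamma\!\left(m,\frac{\alpha m}{2k}(1-\rho)_+^2r^2\right)}{\Gamma(m)}\,Nre^{-\frac{r^2}2}\left(1-e^{-\frac{r^2}2}\right)^{N-1}dr.$$

*Then $\mathrm P_{succ}\ge\mathrm E\,B(\zeta,\rho)$. More precisely, for every possible support and every constant $\zeta_0\ge0$,*

$$\mathrm P(S\mid\Omega)\ge\mathrm E[B(\zeta,\rho)\mid\Omega],\qquad \mathrm P(S\mid\Omega,\ \zeta\ge\zeta_0)\ge B(\zeta_0,\rho).\tag{8}$$

*These bounds remain true with $\frac{\alpha m}{2k}$ replaced by $\frac{\alpha m}{k}$.*

*Proof:* Condition on the ranking $\sigma$ of the $N$ magnitudes $|h_\omega|$. This fixes $\Omega$, $\rho$, and the rank of the weakest active subcarrier.

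The variables $|h_\omega|^2$ are i.i.d. exponential. Their sorted values are thus independent of $\sigma$ and, by memorylessness, are the partial sums of independent spacings [9]. Given $\sigma$, both $\zeta$ and $\|\mathbf h\|_\infty$ are nondecreasing in these spacings. For any bounded nondecreasing $\varphi\ge0$, (6) gives

$$\mathrm E[\varphi(\zeta)G_\rho(\|\mathbf h\|_\infty)\mid\sigma]\ \ge\ \mathrm E[\varphi(\zeta)\mid\sigma]\ \mathrm E[G_\rho(\|\mathbf h\|_\infty)\mid\sigma].$$

The last factor is the integral in $B$, because $\|\mathbf h\|_\infty$ is independent of $\sigma$. Now average over the rankings that produce $\Omega$ and use (7). The choice $\varphi=Q$ gives the first bound in (8). The choice $\varphi(\zeta)=Q(\zeta_0)\mathbf 1\{\zeta\ge\zeta_0\}$ gives the second, after division by $\mathrm P(\zeta\ge\zeta_0\mid\Omega)$. ∎

The two factors of $B$ may also be averaged separately, because $\zeta$ is independent of $\Omega$. Indeed, any two possible supports are related by a permutation of $\mathbb Z_N$ that maps cosets of $L\mathbb Z_N$ to cosets, and such a permutation preserves $\zeta$ and the law of $\mathbf h$.

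² For two functions of one variable $X$, expand $\mathrm E[(\varphi_1(X)-\varphi_1(X'))(\varphi_2(X)-\varphi_2(X'))]\ge0$, where $X'$ is an independent copy of $X$. For several variables, integrate them out one at a time, which preserves monotonicity. For more functions, use induction on $n$.

## IV. Numerical Examples

The examples in this section concern the statement of the bound and are not used in its proof.

First, we show that the conventions for $\rho$ are needed. Let $N=8$, $m=4$, and $k=2$, so every index outside $\Omega$ is wrong. Each term of (3) is approximately $0.653$ or $0.271$, whatever integer $i_p$ is used. The sum is therefore approximately $1.307$, $0.924$, or $0.541$, and never equals $1$.

With positive probability, $\Omega=\{0,2\}$ and the complex numbers $x_0\mathbf a_1^*\mathbf a_0$ and $x_2\mathbf a_1^*\mathbf a_2$ have ratio close to $1$. The noiseless correlation at the wrong index $1$ is then about $1.307$ times that at either support index. Thus both $\mathrm P_{succ}$ and $\mathrm P(S\mid\Omega=\{0,2\})$ stay bounded away from $1$ as $\alpha\to\infty$. This has two consequences.

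- With $(1-\rho)^2$ in place of $(1-\rho)_+^2$, the bound tends to $1$ for all three values of $\rho$. The formula as printed in [1] is therefore false however the $i_p$ are chosen or averaged.
- For $\Omega=\{0,2\}$, every wrong index other than the maximizer $\omega=1$ has $\rho(\omega)<1$. Even with the positive part, (8) would be false if any of these were used in place of the maximum.

For supports with $\rho\ge1$, Theorem 1 gives no information, and neither does [1, Proposition 1].

Second, [1, Lemma 1(ii)] asserts that each correlation (1) is at most the corresponding term of (3). This is not quite true, because a sidelobe does not peak at its midpoint. For $N=1024$, $m=128$, and $\omega-p=11$, the correlation is about $0.214$ and the asserted bound is about $0.212$. Lemma 1 below recovers the same constant $\rho$ by convexity instead.

## V. Conclusion

We gave a short proof of the CAST decoding guarantee. In the orthonormal basis containing the support, success follows from monotone comparisons between independent magnitudes, so their probabilities can be multiplied to give a lower bound. It would be interesting to find an equally simple guarantee for supports with $\rho\ge1$, where the phases of the active subcarriers should be taken into account.

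## Appendix A: Proof of (5)

We first check that $\rho$ bounds the leakage.

**Lemma 1.** *Every wrong index $\omega$ satisfies $\sum_{p\in\Omega}|\mathbf a_\omega^*\mathbf a_p|\le\rho$.*

*Proof:* For $L=1$ the sum is zero, so let $L\ge2$. By (1), the sum is at most $e(\omega)$, where

$$e(t)=\sum_{p\in\Omega}\frac1{m|\sin(\pi(t-p)/N)|}.$$

Regard $\Omega$ as an $N$-periodic set of integers, and let $u<\omega<u'$ be the neighbors of $\omega$ in this set. Since $1/\sin$ is convex on $(0,\pi)$, the function $e$ is convex on $(u,u')$. As $\omega\in[u+L/2,\,u'-L/2]$,

$$e(\omega)\le\max\{e(u+L/2),\ e(u'-L/2)\}.$$

For an index strictly between two consecutive grid points, (3) is the value of $e$ at their midpoint. The two values on the right are therefore $\rho(u+\lceil L/2\rceil)$ and $\rho(u'-\lceil L/2\rceil)$. Both of these indices are wrong, since $u+\lceil L/2\rceil\le\omega\le u'-\lceil L/2\rceil$. ∎

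Now suppose that $E_0$ and all $E_{pq}$ occur, so in particular $\rho<1$. Put $Z=\max_{p\in\Omega}|z_p|$. By orthonormality, $\tilde{\mathbf y}=\sum_{g\in\mathcal G}z_g\mathbf a_g$. For a wrong index $\omega$, Lemma 1 and the Cauchy–Schwarz inequality give

$$|\mathbf a_\omega^*\tilde{\mathbf y}|\ \le\ Z\sum_{p\in\Omega}|\mathbf a_\omega^*\mathbf a_p|+\Big\|\sum_{q\in\Psi}z_q\mathbf a_q\Big\|_2\ \le\ \rho Z+\|\mathbf z_\Psi\|_2\ <\ Z.$$

A support column has correlation $Z$, so the first iteration does not pick a wrong index.

Moreover, $|z_q|<|z_p|$ for all $p\in\Omega$ and $q\in\Psi$. This follows from $E_0$ when $p=\ell$ and from $E_{pq}$ otherwise. Whichever support element was found first, the second iteration returns the others. ∎

## Appendix B: Proof of (7)

Fix $\mathbf h$, and assume $\rho<1$, since otherwise the bound is zero. The indicators of $E_0$ and the $E_{pq}$ are nondecreasing in the independent variables $|z_p|$ ($p\in\Omega$) and $-|z_q|$ ($q\in\Psi$). There are $(k-1)(m-k)$ events $E_{pq}$, and by (4) each has probability at least $1-F(1|2,2,\zeta)$. From (5) and (6),

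$$\mathrm P(S\mid\mathbf h)\ \ge\ \mathrm P(E_0\mid\mathbf h)\prod_{p,q}\mathrm P(E_{pq}\mid\mathbf h)\ \ge\ \mathrm P(E_0\mid\mathbf h)\,Q(\zeta).$$

Next, $|z_\ell|\ge\beta\|\mathbf h\|_\infty-|w_\ell|$ and $\|\mathbf w_\Psi\|_2+|w_\ell|\le\sqrt2\,\|\mathbf w\|_2$. Hence $E_0$ occurs whenever $\sqrt2\,\|\mathbf w\|_2<(1-\rho)\beta\|\mathbf h\|_\infty$, that is, whenever

$$\|\mathbf w\|_2^2<\frac{\alpha m}{k}(1-\rho)^2\|\mathbf h\|_\infty^2.$$

The variable $\|\mathbf w\|_2^2$ is a sum of $m$ independent unit exponentials, so its CDF is $\gamma(m,\cdot)/\Gamma(m)$. This proves (7) with the constant $\frac{\alpha m}{k}$, and hence also with $\frac{\alpha m}{2k}$. ∎
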